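\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}

\begin{document}

\title{The Capacity of Black-Box Audits\\ for Rényi Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A black-box lower bound for Rényi Differential Privacy that uses $n$ runs on one pair of databases, and is valid for all algorithms, cannot be much larger than $\log n$. We study what can be certified when all databases may be chosen freely and adaptively, for orders $\lambda\ge2$ and databases of $m$ records. For every algorithm with a finite record space, a suitable reconstruction attack on a random database, scored with geometric weights, matches every valid audit up to an additive $\mathcal O(\log(nm))$ and a constant factor in $n$. For the $s$-fold product of any finite algorithm with finite privacy parameter, we find the exact growth rate of the best lower bound from $e^{\theta s}$ runs, for every $\theta\ge0$. At $\theta=0$ this rate is a maximal weighted average of conditional mutual informations, and one run attains it. Finally, we consider the Gaussian Mechanism on the unit ball of $\R^d$ at integer orders, with $\log(nm)\ll\lambda^2/\sigma^2\ll d$ and $m\gg\lambda$. Here the best lower bound is asymptotically $c_\lambda\,\lambda/(2\sigma^2)$, where $c_\lambda=(2-1/\lambda)(1-1/\lambda)^{\lambda-1}\to2/e$. Again one run suffices.
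\end{abstract}

\section{Introduction}

Rényi Differential Privacy (RDP) \cite{Mironov} is a relaxation of Differential Privacy (DP) \cite{DMNS} that is widely used to account for Gaussian noise and for composition. When the code of an algorithm is unavailable, an RDP claim can only be checked by running the algorithm and inspecting its outputs. Kutta, Askin and Dunsche \cite{KAD} introduced statistical lower bounds for this purpose. They divided the task into choosing two adjacent databases and bounding the Rényi divergence between the two output distributions. They treated the second part and relied on heuristics for the first. Later bounds for RDP \cite{Auditorium,KVA} use the same division.

This division has a price. With $n$ runs on one pair, no universally valid method can certify much more than $\log n$, whatever the true privacy parameter is. High orders are difficult even when the parameter is small, because the divergence is then determined by outputs that are never sampled. An auditor, however, need not commit to a pair. This raises the question of how much of the privacy parameter can be certified by \emph{any} black-box method, and which databases such a method should use.

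We give three answers, for orders $\lambda\ge2$ and databases of $m$ records. The first applies to every algorithm with a finite record space and arbitrary outputs. It shows that reconstruction attacks on random databases with dependent records are optimal up to an additive $\mathcal O(\log(nm))$ and a constant factor in $n$. The second applies to many independent copies of a finite algorithm with finite privacy parameter. It gives the exact leading term of the best lower bound for every exponential budget of runs. The third gives the exact leading term for the high-dimensional Gaussian Mechanism at integer orders, when $m\gg\lambda$ and both $n$ and $m$ are subexponential in $\lambda^2/\sigma^2$. This last regime includes bounded privacy parameters. All three impossibility results hold against arbitrary adaptive auditors.

Section II formulates the problem. Section III constructs the lower bounds and states their guarantees, and Section IV treats specific algorithms. Related work and conclusions follow. The proofs are in the Appendix.

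\section{Preliminaries and Problem Statement}

\noindent We first fix the privacy model and then define the class of audits.

\subsection{Privacy Definitions}

\noindent A database is a vector $x\in\U^m$ of records. Two databases are \textit{adjacent}, written $x\sim x'$, if they differ in at most one entry. An algorithm $A$ is a Markov kernel from $\U^m$ to an output space $\Z$. Its outputs may be discrete, continuous or neither. We write $p_x$ for the density of $A(x)$ with respect to a dominating measure, which we omit from integrals.

\begin{definition}[Rényi Differential Privacy]
The privacy parameter of $A$ at order $\lambda$ is
\[
\ve(A):=\sup_{x\sim x'}D_\lambda(p_x,p_{x'}),\qquad
D_\lambda(p,q):=\frac1{\lambda-1}\log\int p^\lambda q^{1-\lambda}.
\]
\end{definition}

\noindent Throughout, $\lambda\ge2$ and
\[
r:=1-\frac1\lambda,\qquad \kappa:=\frac1r\le2,\qquad W_T:=\sum_{t=1}^Tr^t<\lambda-1 .
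\]
Hölder's inequality gives the following form of probability preservation \cite{Mironov}. For every $f\ge0$,
\begin{equation}\label{holder}
\int f^r\,p\le\Big(e^{D_\lambda(p,q)}\int f\,q\Big)^r .
\end{equation}
By Jensen's inequality, we may average \eqref{holder} over a random pair of adjacent databases after replacing $D_\lambda(p,q)$ by $\ve(A)$. The function $f$ may depend on this randomness.

For $S\subseteq[m]:=\{1,\dots,m\}$, we write $x_{-S}$ for the entries of $x$ outside $S$. A \textit{chain} is a list of $T\ge1$ distinct indices $j_1,\dots,j_T\in[m]$. It defines the sets $S_t:=\{j_1,\dots,j_t\}$ and $S_0:=\emptyset$. Entropy $H$ and mutual information $I$ are measured in nats.

\subsection{Problem Formulation}

\noindent An \textit{audit with $n$ runs} submits $n$ databases to the black box and reports a number $\ell$. Each database may depend on earlier outputs and on the auditor's own randomness. The black box uses fresh randomness in each run.

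\begin{definition}[Valid audit]
Fix $\alpha\in(0,1)$. An audit is valid if $\PR_B(\ell>\ve(B))\le\alpha$ for every algorithm $B$ with the given input and output spaces.
\end{definition}

\noindent We ask how large a valid $\ell$ can be when the black box is $A$. The audit may be designed with $A$ in mind, but it has to remain valid if the black box is something else.

Suppose that $A(x)$ and $B(x)$ are within total variation distance $\delta$ for all $x$. Coupling the runs one at a time shows that every valid audit satisfies
\begin{equation}\label{couple}
\PR_A\big(\ell>\ve(B)\big)\le\alpha+n\delta .
\end{equation}

\begin{example}[One pair]\label{pair}
Consider a lower bound for $D_\lambda(p,q)$ that is computed from $n$ draws and holds with confidence $1-\alpha$ for all $p,q$. We have $D_\lambda(p,(1-\eta)q+\eta p)\le\log(1/\eta)$. By the same coupling, the bound exceeds $\log(1/\eta)$ with probability at most $\alpha+n\eta$. This is the familiar $\log n$ barrier (compare \cite{MS}).
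\end{example}

\noindent The modification in Example \ref{pair} treats one pair at a time. A database has many neighbors, and one small modification need not serve all of them. Our lower bounds make use of this fact.

\section{Statistical bounds for the privacy parameter}

\noindent We define a score for reconstruction attacks, construct two lower bounds, and then state their guarantees. In this section, $\U$ is finite.

\subsection{Reconstruction scores}

\noindent Draw a database $X$ from a prior $\pi$ on $\U^m$, and let $Z$ be the output of one run on $X$. The records may be dependent. An \textit{attack} $g$ specifies, for all $j\in S\subseteq[m]$, a probability distribution $g_{S,j}(\cdot\mid x_{-S},z)$ on $\U$. This is a guess of record $j$ from the output and the records outside $S$. The score of the attack is
\begin{equation}\label{score}
J(x,z):=\max_{\text{chains}}\ \frac1{W_T}\sum_{t=1}^T r^t\,
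\log\frac{g_{S_t,j_t}(x_{j_t}\mid x_{-S_t},z)}{\pi(x_{j_t}\mid x_{-S_t})}.
\end{equation}
Along a chain, the attacker guesses record $j_T$, is told its value, guesses record $j_{T-1}$, and so on. Each guess is compared with what the prior alone predicts. The last guesses receive the largest weights.

The \textit{Bayes attack} for $(\pi,A)$ uses the conditional distribution of $X_j$ given $(X_{-S},Z)$ under $X\sim\pi$ and $Z\sim A(X)$. We denote its score by $J_\pi$.

\begin{definition}[Reconstruction level]
For $\eta\in(0,1)$, let
\[
J_\eta(A):=\sup_\pi\ \inf\big\{k:\ \PR\big(J_\pi(X,Z)>k\big)\le\eta\big\},\qquad X\sim\pi,\quad Z\sim A(X).
\]
\end{definition}

\noindent A point mass $\pi$ shows that $J_\eta(A)\ge0$.

\subsection{Constructing lower bounds for $\ve(A)$}\label{construct}

\noindent\textbf{The reconstruction bound.} Fix a prior and an attack. Run the black box on independent draws $X_1,\dots,X_n$ from the prior, obtain outputs $Z_1,\dots,Z_n$, and report
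\begin{equation}\label{rec}
\hat\ell_{\rm rec}:=\max_{i\le n}J(X_i,Z_i)-\kappa\log\frac{mn}{\alpha}-\log2 .
\end{equation}

\noindent\textbf{The type bound.} The product $A^{\otimes s}$ runs $s$ independent copies of $A$, and each individual supplies one record to each copy. Its record space is therefore $\U^s$, and $\ve(A^{\otimes s})=s\,\ve(A)$. We view a database for $A^{\otimes s}$ as a sequence of $s$ elements of $\U^m$. The \textit{type} of a sequence, or of a tuple of sequences, is its empirical distribution.

Let $\Z$ be finite, and let $B$ be any black box with the same inputs and outputs as $A^{\otimes s}$. We symmetrize $B$ by permuting the $s$ input coordinates at random and undoing the permutation on the output. The result $\bar B$ is \textit{symmetric}, in the sense that the probability of output $z$ on input $x$ depends only on the joint type of $(x,z)$. Put
\[
M:=(s+1)^{|\Z||\U|^{2m}},\qquad n':=\lfloor n/M\rfloor,\qquad\beta:=\frac{\min(\alpha,1/s)}{2M},
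\]
and assume $n\ge M$. Run $\bar B$ exactly $n'$ times on one database of each type. Let $k_\tau$ count the runs in which input and output have joint type $\tau$. For a symmetric algorithm, let $P_\tau$ be the probability of $\tau$ in one run on a database of the matching type. We define $\hat\ell_{\rm type}$ as the infimum of $\ve(B')$ over all symmetric $B'$ that satisfy
\begin{equation}\label{intervals}
\frac{\beta k_\tau}{n'}\le P_\tau\le\frac{k_\tau+1}{\beta n'}\qquad\text{for all }\tau .
\end{equation}
If there is no such $B'$, we report $0$. This bound uses no knowledge of $A$.

\subsection{Theoretical guarantees}

\begin{theorem}\label{thm:valid}
The bound $\hat\ell_{\rm rec}$ is a valid audit for every prior, every attack and every $n$. The bound $\hat\ell_{\rm type}$ is a valid audit for every $n\ge M$.
\end{theorem}

\noindent Our first main result compares the reconstruction bound with all other audits.

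\begin{theorem}\label{thm:all}
Let $A$ be any algorithm with a finite record space, and let $0<\eta\le1/8$.
\begin{itemize}
\item[i)] For every $k<J_\eta(A)$, there are a prior and an attack such that
\[
\PR_A\Big(\hat\ell_{\rm rec}>k-\kappa\log\frac{mn}\alpha-\log2\Big)\ge1-e^{-n\eta}.
\]
\item[ii)] Every valid audit with $n$ runs satisfies
\[
\PR_A\Big(\ell>J_\eta(A)+\log\frac m\eta+3\Big)\le\alpha+4n\eta .
\]
\end{itemize}
\end{theorem}

\noindent To see what this means, suppose that some valid audit with $n$ runs exceeds $k$ with probability greater than $\alpha+\gamma$, where $0<\gamma\le1/2$. Apply the theorem with $\eta=\gamma/(4n)$. Then a reconstruction bound with $\lceil12n/\gamma\rceil$ runs exceeds $k-\mathcal O(\log(mn/(\alpha\gamma)))$ with probability at least $0.95$. The implied constant is absolute. In particular, it does not depend on $\lambda$, $\U$ or $\Z$. Thus whatever an audit can certify beyond the logarithmic range can also be certified by reconstruction.

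For product algorithms we can also resolve the term of order $\log n$.

\begin{assumption}[Product algorithms]\label{ass:prod}
The algorithm $A$ and the order $\lambda$ are fixed, $\U$ and $\Z$ are finite, and $\ve(A)<\infty$. The number of runs satisfies $s^{-1}\log n\to\theta\in[0,\infty)$ as $s\to\infty$.
\end{assumption}

\noindent Under this assumption, all $p_x$ have the same support $\Z_A$. A \textit{walk} of length $T$ is a sequence of databases $x^0,\dots,x^T$ together with positions $j_1,\dots,j_T$, such that $x^{t-1}$ and $x^t$ agree outside $j_t$. The positions need not be distinct.

\begin{definition}[Audit capacity]
Let $R$ be a joint law of $Z\in\Z_A$ and a random walk $X^0,\dots,X^T$ in $\U^m$, where $T\ge1$ and the positions are deterministic. With $L_t:=-\E\log p_{X^t}(Z)$, put
\[
N(R,\theta):=\sum_{t=0}^{T-1}r^t(1-r)\,H(Z\mid X^t,X^{t+1})+r^T\min\big\{L_T,\ H(Z\mid X^T)+\theta\big\}-L_0 .
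\]
The audit capacity $C(\theta)$ is the supremum of $N(R,\theta)/W_T$ over all such laws with $L_0-H(Z\mid X^0)\le\theta$.
\end{definition}

\noindent The constraint says that the behavior of $Z$ at the start of the walk is likely enough to occur in $e^{\theta s}$ runs. The minimum reflects that probabilities below $e^{-\theta s}$ cannot be told apart at its end.

\begin{theorem}\label{thm:cap}
Suppose that Assumption \ref{ass:prod} holds, that the black box is $A^{\otimes s}$, and that $\gamma>0$.
\begin{itemize}
\item[i)] Every sequence of valid audits satisfies $\limsup_s\PR\big(\ell>s(C(\theta)+\gamma)\big)\le\alpha$.
\item[ii)] If $\theta>0$, then $\PR\big(\hat\ell_{\rm type}>s(C(\theta)-\gamma)\big)\to1$.
\item[iii)] With $X\sim\pi$ and $Z\sim A(X)$,
\begin{equation}\label{C0}
C(0)=\max_\pi\ \max_{\text{chains}}\ \frac1{W_T}\sum_{t=1}^Tr^t\,I\big(X_{j_t};Z\mid X_{-S_t}\big).
\end{equation}
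A reconstruction bound with a single run exceeds $s(C(0)-\gamma)$ with probability tending to one.
\end{itemize}
\end{theorem}

\noindent With subexponentially many runs, a single pair certifies only $o(s)$ by Example \ref{pair}. In contrast, $C(0)>0$ whenever the output distribution depends on the database. For $m=1$, formula \eqref{C0} is the Shannon capacity of $A$. At the other end, $C(\theta)=\ve(A)$ for all large $\theta$. To see this, take $T=1$, a worst pair $x^0\sim x^1$, and $Z$ with density proportional to $p_{x^0}^\lambda p_{x^1}^{1-\lambda}$. The reverse inequality follows from ii) and validity.

The main difficulty lies in the impossibility statements. By \eqref{couple}, we need one algorithm that imitates $A$ on all databases at once and has a smaller privacy parameter. Lemma \ref{ext} in the Appendix reduces this task to an inequality along walks.

\section{Algorithms}

\noindent We now apply the theory to versions of three algorithms that were studied empirically in \cite{KAD}.

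\medskip
\noindent\textbf{Randomized Response.} Let $A$ flip each of $m$ bits independently with probability $1/(1+e^{\ve_0})$, and let $c$ be the Shannon capacity of this binary channel. The partial sums of the informations in \eqref{C0} equal $I(X_{S_t};Z\mid X_{-S_t})\le tc$, with equality for independent uniform bits. Summation by parts gives $C(0)=c$ at every order. For $\ve_0=1.5$ and $\lambda=2$, this is $0.218$, whereas $\ve(A)=1.310$. As $s\to\infty$, one run certifies about one sixth of $\ve(A^{\otimes s})$, and any larger fraction requires exponentially many runs.

\medskip
\noindent\textbf{Gaussian Mechanism.} Let $\U$ be the unit ball of $\R^d$, $d\ge2$, and let
\[
G(x):=\sum_{j=1}^mx_j+\mathcal N(0,\sigma^2I_d).
\]
Then $\ve(G)=2\lambda/\sigma^2$. Under \textit{zero-out adjacency}, where a record may only be exchanged with $0$, the parameter is $\lambda/(2\sigma^2)$.

Let $\lambda$ be an integer and $\lambda\le T\le m$. Put $\phi_j:=1$ for $j<\lambda$, $\phi_j:=r$ for $\lambda\le j<T$, and $\phi_T:=0$. Draw a uniform unit vector $w_{T+1}$. For $j=T,\dots,1$, set
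\[
w_j:=\phi_jw_{j+1}+\sqrt{1-\phi_j^2}\;\xi_j,
\]
where $\xi_j$ is a fresh uniform unit vector orthogonal to $w_{j+1}$. The first $\lambda$ vectors coincide, and the later ones gradually turn away from them. Run the black box once on $(w_1,\dots,w_T,0,\dots,0)$. From the output $Z$, compute
\[
Y:=\sqrt{d-1}\,\frac{\langle Z,w_1\rangle}{|Z|},\qquad
\hat\ell_{\cos}:=\frac1{\lambda-1}\Big(\frac{\max(Y,0)^2}{2\kappa^{\lambda-1}(\kappa+1)}-\log\frac1\alpha\Big),
\]
with $Y:=0$ if $Z=0$. Finally, let
\[
c_\lambda:=\Big(2-\frac1\lambda\Big)\Big(1-\frac1\lambda\Big)^{\lambda-1},
\]
so that $c_2=3/4$ and $c_\lambda\to2/e\approx0.736$.

\begin{theorem}\label{thm:gauss}
Let $\lambda\ge2$ be an integer.
\begin{itemize}
\item[i)] The bound $\hat\ell_{\cos}$ is a valid audit, even for zero-out adjacency.
\item[ii)] Let $0<\eta\le1/4$. If the black box is $G$, every valid audit with $n$ runs satisfies, with probability at least $1-\alpha-2n\eta$,
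\[
\ell\le c_\lambda\frac{\lambda}{2\sigma^2}+\frac2\sigma\Big(\sqrt{2\log(4m)}+\sqrt{2\log(2/\eta)}\Big)+\frac{\log2}{\lambda-1}+4\eta .
\]
\item[iii)] Consider a sequence of parameters with $\lambda/\sigma\to\infty$, $m/\lambda\to\infty$ and $d\sigma^2/\lambda^2\to\infty$. Choose $T\le m$ with $T/\lambda\to\infty$ and $T^2=o(d\sigma^2)$. If the black box is $G$, then $\hat\ell_{\cos}=(c_\lambda+o_P(1))\,\lambda/(2\sigma^2)$.
\end{itemize}
\end{theorem}

\noindent Suppose that the conditions of iii) hold and that $\log(nm)=o(\lambda^2/\sigma^2)$. With $\eta=\sigma^2/(nm\lambda^2)$, all error terms in ii) are $o(\lambda/\sigma^2)$. The certifiable fraction of the privacy parameter is then asymptotically $c_\lambda$ under zero-out adjacency and $c_\lambda/4$ under replacement. This covers bounded parameters. One example is $\sigma^2=\lambda\to\infty$ with $m=d=\lambda^2$ and $n=e^{o(\lambda)}$.

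A single pair certifies a vanishing fraction in this regime. Indeed, condition both Gaussians on the slab of half-width $1+\sigma\sqrt{2\log(2/\eta)}$ around the hyperplane that bisects their means. This changes each of them by at most $\eta$ in total variation, and it bounds their log-likelihood ratio by $2/\sigma^2+2\sqrt{2\log(2/\eta)}/\sigma$. Together with Example \ref{pair}, this limits one pair to $\mathcal O(\sqrt{\log(2/\eta)}/\sigma)=o(\lambda/\sigma^2)$.

\medskip
\noindent\textbf{Noisy Gradient Descent.} Take the loss $\frac12|\vartheta-x_j|^2$, initial value $0$, a step size in $(0,1)$, isotropic Gaussian noise and no projection. The last iterate is then a positive multiple of $G(x)$ for an effective noise level $\sigma$. Theorem \ref{thm:gauss} applies with this $\sigma$.

\section{Related work}

Statistical tests on adjacent pairs were developed for DP in \cite{StatDP,Sniper} and for RDP in \cite{KAD}. Variational bounds for RDP appear in \cite{Auditorium,KVA}. Kim, Varshney and Alabi \cite{KVA} prove minimax rates for estimating a variational objective over a bounded class of critics. Their notion of optimality concerns samples from two given distributions, while ours includes the choice of databases. Rare outputs are known to limit both privacy testing \cite{GM} and distribution-free lower bounds on divergences \cite{MS}.

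Several ingredients of our audits come from work on approximate DP and $f$-DP. Repeated records are combined with group privacy in \cite{JUO}. Random records are used in \cite{Pillutla}, and the cosine with a random direction in \cite{Andrew}. Audits from one run were introduced in \cite{SNJ} and extended to reconstruction games in \cite{MMC}. Limits of guessing games with independent records are studied in \cite{KSL,XWW}, where \cite{XWW} views the audit as a communication problem. To our knowledge, the geometric weighting of dependent records and the matching bounds against all audits do not appear in these works.

The case $T=1$ of \eqref{C0} is the mutual-information privacy of Cuff and Yu \cite{CY}. Bun and Steinke \cite{BS} bound mutual information under concentrated DP. For $m=1$ and $\theta=0$, Theorem \ref{thm:cap} is closely related to channel coding and the reverse Shannon theorem \cite{BSST}. Lemma \ref{ext} is modeled on the Lipschitz extension argument used for pure DP in \cite{BCSZ}. The envelopes in the proof of Theorem \ref{thm:cap} are the maximized likelihoods of universal coding \cite{Shtarkov}.

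\section{Conclusion}

\noindent Beyond the logarithmic range, black-box lower bounds for RDP are governed by reconstruction, and the order $\lambda$ enters through the discount factor $1-1/\lambda$. For products of finite algorithms, and for the Gaussian Mechanism in the regime above, we obtained the exact leading term. Theorem \ref{thm:all} is informative only for values above $\log(nm)$, and it does not provide an efficient way to find the best prior. A general characterization with small relative error for bounded privacy parameters remains open.

\begin{thebibliography}{99}
\bibitem{Mironov} I.~Mironov, ``Rényi differential privacy,'' in \emph{CSF}, 2017.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{TCC}, 2006.
\bibitem{KAD} T.~Kutta, Ö.~Askin, and M.~Dunsche, ``Lower bounds for Rényi differential privacy in a black-box setting,'' arXiv:2212.04739, 2022.
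\bibitem{Auditorium} W.~Kong, A.~Muñoz Medina, M.~Ribero, and U.~Syed, ``DP-Auditorium: A large-scale library for auditing differential privacy,'' in \emph{IEEE S\&P}, 2024.
\bibitem{KVA} B.~D. Kim, L.~R. Varshney, and D.~Alabi, ``Optimal guarantees for auditing Rényi differentially private machine learning,'' arXiv:2605.21938, 2026.
\bibitem{MS} D.~McAllester and K.~Stratos, ``Formal limitations on the measurement of mutual information,'' in \emph{AISTATS}, 2020.
\bibitem{StatDP} Z.~Ding, Y.~Wang, G.~Wang, D.~Zhang, and D.~Kifer, ``Detecting violations of differential privacy,'' in \emph{CCS}, 2018.
\bibitem{Sniper} B.~Bichsel, S.~Steffen, I.~Bogunovic, and M.~Vechev, ``DP-Sniper: Black-box discovery of differential privacy violations using classifiers,'' in \emph{IEEE S\&P}, 2021.
\bibitem{GM} A.~Gilbert and A.~McMillan, ``Property testing for differential privacy,'' in \emph{Allerton}, 2018.
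\bibitem{JUO} M.~Jagielski, J.~Ullman, and A.~Oprea, ``Auditing differentially private machine learning: How private is private SGD?'' in \emph{NeurIPS}, 2020.
\bibitem{Pillutla} K.~Pillutla, G.~Andrew, P.~Kairouz, H.~B. McMahan, A.~Oprea, and S.~Oh, ``Unleashing the power of randomization in auditing differentially private ML,'' arXiv:2305.18447, 2023.
\bibitem{Andrew} G.~Andrew, P.~Kairouz, S.~Oh, A.~Oprea, H.~B. McMahan, and V.~Suriyakumar, ``One-shot empirical privacy estimation for federated learning,'' in \emph{ICLR}, 2024.
\bibitem{SNJ} T.~Steinke, M.~Nasr, and M.~Jagielski, ``Privacy auditing with one (1) training run,'' in \emph{NeurIPS}, 2023.
\bibitem{MMC} S.~Mahloujifar, L.~Melis, and K.~Chaudhuri, ``Auditing $f$-differential privacy in one run,'' arXiv:2410.22235, 2024.
\bibitem{KSL} A.~Keinan, M.~Shenfeld, and K.~Ligett, ``How well can differential privacy be audited in one run?'' arXiv:2503.07199, 2025.
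\bibitem{XWW} Z.~Xiang, T.~Wang, and D.~Wang, ``Privacy audit as bits transmission: (Im)possibilities for audit by one run,'' arXiv:2501.17750, 2025.
\bibitem{CY} P.~Cuff and L.~Yu, ``Differential privacy as a mutual information constraint,'' in \emph{CCS}, 2016.
\bibitem{BS} M.~Bun and T.~Steinke, ``Concentrated differential privacy: Simplifications, extensions, and lower bounds,'' in \emph{TCC}, 2016.
\bibitem{BSST} C.~Bennett, P.~Shor, J.~Smolin, and A.~Thapliyal, ``Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
\bibitem{BCSZ} C.~Borgs, J.~Chayes, A.~Smith, and I.~Zadik, ``Private algorithms can always be extended,'' arXiv:1810.12518, 2018.
\bibitem{Shtarkov} Y.~M. Shtarkov, ``Universal sequential coding of single messages,'' \emph{Probl. Inf. Transm.}, vol.~23, 1987.
\bibitem{CK} I.~Csiszár and J.~Körner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge University Press, 2011.
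\bibitem{AKM} S.~Artstein-Avidan, B.~Klartag, and V.~Milman, ``The Santaló point of a function, and a functional form of the Santaló inequality,'' \emph{Mathematika}, vol.~51, 2004.
\end{thebibliography}

\appendix

\noindent We begin with three facts that are used repeatedly.

First, put $\omega_{t,T}:=r^t(1-r)$ for $0\le t<T$ and $\omega_{T,T}:=r^T$. These weights sum to one, and $\sum_{t=k}^T\omega_{t,T}=\omega_{k,k}$. Summation by parts gives
\begin{equation}\label{parts}
\sum_{t=0}^T\omega_{t,T}\,e_t-e_0=\sum_{t=1}^Tr^t(e_t-e_{t-1})
\end{equation}
for all real $e_0,\dots,e_T$. In particular, $\sum_tt\,\omega_{t,T}=W_T$.

Second, the \textit{chain of a walk} of length $T\ge1$ lists its distinct positions in order of first appearance. Let this chain have length $k\le T$ and sets $S_0,\dots,S_k$. Then
\begin{equation}\label{untouched}
x^t\text{ agrees with }x^0\text{ outside }S_{\min(t,k)}.
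\end{equation}

Third, we use the standard counting bounds for types \cite[Ch.~2]{CK}. Fix a sequence $v\in\mathcal V^s$ over a finite alphabet. The pairs $(v,z)$ with $z\in\Z^s$ have at most $(s+1)^{|\mathcal V||\Z|}$ joint types. The number of $z$ that produce a given attainable type lies between $(s+1)^{-|\mathcal V||\Z|}e^{sH(Z|V)}$ and $e^{sH(Z|V)}$, where the entropy is computed under that type.

\subsection{An extension lemma}

\begin{lemma}\label{ext}
Let $\U$ be finite and $0<\eta\le1/4$. Let $a_x$, $b_x$ and $Q_{x,x'}$ (for $x\sim x'$) be measurable functions from $\Z$ to $[0,\infty)$ with
\[
a_x\le p_x,\qquad\int a_x\ge1-\eta,\qquad\int b_x\le1+\eta,\qquad\int Q_{x,x'}\le M .
\]
Suppose that every walk of length $T\ge0$ satisfies, pointwise on $\Z$,
\begin{equation}\label{walk}
a_{x^0}\le e^{KW_T}\,b_{x^T}^{\,r^T}\prod_{t<T}Q_{x^t,x^{t+1}}^{\,r^t(1-r)} .
\end{equation}
Then there is an algorithm $B$ that is within total variation distance $2\eta$ of $A$ on every database and satisfies
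\[
\ve(B)\le K+\frac{\log M}{\lambda-1}+4\eta .
\]
The same holds if $\U$ is a ball in $\R^d$ and $\Z=\R^d$, provided that $a$ is jointly lower semicontinuous and $Q$ is positive and jointly continuous.
\end{lemma}

\begin{proof}
Fix $z$. To each walk with $a_{x^0}(z)>0$, assign the value
\[
\Big(a_{x^0}\,e^{-KW_T}\prod_{t<T}Q_{x^t,x^{t+1}}^{-r^t(1-r)}\Big)^{\kappa^T}.
\]
The factors $Q$ are positive here by \eqref{walk}. Assign the value $0$ to all other walks. Let $u_x(z)$ be the supremum of the values of all walks that end in $x$.

For finite $\U$, this is a countable supremum and hence measurable. In the Euclidean case, a walk is determined by its end point, its positions and the overwritten records. With the last two fixed, its value is lower semicontinuous in $(x,z)$. Thus $u$ is jointly lower semicontinuous.

Walks of length $0$ give $u_x\ge a_x$, and \eqref{walk} gives $u_x\le b_x$. Appending a step from $x$ to $x'$ turns a positive value $v$ into $e^{-K}v^\kappa Q_{x,x'}^{1-\kappa}$. Hence $u_{x'}\ge e^{-K}u_x^\kappa Q_{x,x'}^{1-\kappa}$ wherever $u_x>0$. Raising this to the power $\lambda-1$ yields
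\[
u_x^\lambda u_{x'}^{1-\lambda}\le e^{(\lambda-1)K}Q_{x,x'} .
\]
Let $B(x)$ have density $u_x/\int u_x$. The normalizers lie in $[1-\eta,1+\eta]$, so
\[
\ve(B)\le K+\frac{\log M}{\lambda-1}+\kappa\log\frac1{1-\eta}+\log(1+\eta).
\]
The last two terms sum to at most $4\eta$. Finally, the densities of $A(x)$ and $B(x)$ are both at least $a_x/(1+\eta)$, and this function has mass at least $1-2\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:valid}}

\noindent Let $B$ be the black box. We may assume that $\ve:=\ve(B)$ is finite.

\textbf{Step 1: The reconstruction bound.} Fix a record $o\in\U$. Let $\E_S$ denote expectation when $X\sim\pi$ and $Z$ is the output of $B$ on the database $X$ with its entries in $S$ overwritten by $o$. Put $K:=\ve+\log2+\kappa\log m$. For $j\in S$, let
\[
\Gamma_{S,j}:=\frac{g_{S,j}(X_j\mid X_{-S},Z)}{\pi(X_j\mid X_{-S})}.
\]
Write $S+j$ for $S\cup\{j\}$. Define functions of $(X_{-S},Z)$ by $U_{[m]}:=0$ and
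\[
V_S:=\max(1,U_S),\qquad U_S:=\max_{j\notin S}\big(e^{-K}\,\Gamma_{S+j,j}\,V_{S+j}\big)^r .
\]
We show by downward induction on $S$ that $\E_SU_S\le1$, and hence $\E_SV_S\le2$. Under $\E_{S+j}$, the output $Z$ and the record $X_j$ are independent given $X_{-(S+j)}$. Averaging over $X_j$ therefore gives
\[
\E_{S+j}[\Gamma_{S+j,j}V_{S+j}]\le\E_{S+j}V_{S+j}\le2 .
\]
The databases used by $\E_S$ and $\E_{S+j}$ are adjacent. Bounding the maximum by a sum and applying \eqref{holder}, we get $\E_SU_S\le m(2e^{\ve-K})^r=1$.

Unrolling the recursion gives
\[
U_\emptyset=\max_{\text{chains}}\exp\Big(\sum_{t=1}^Tr^t(\log\Gamma_{S_t,j_t}-K)\Big).
\]
Since $W_T\ge r$, the event $J>K+\kappa\log(n/\alpha)$ implies $U_\emptyset>n/\alpha$. By Markov's inequality, it has probability at most $\alpha/n$. A union bound over the runs proves validity.

\textbf{Step 2: The type bound.} The function $(p,q)\mapsto p^\lambda q^{1-\lambda}$ is jointly convex, so $\ve(\bar B)\le\ve$. The count $k_\tau$ is binomial with parameters $n'$ and $P_\tau$. For $P_\tau>0$, it satisfies $\E k_\tau=n'P_\tau$ and $\E(k_\tau+1)^{-1}\le(n'P_\tau)^{-1}$. By Markov's inequality, $\bar B$ violates each inequality in \eqref{intervals} with probability at most $\beta$. Hence $\bar B$ satisfies all of them with probability at least $1-\min(\alpha,1/s)$. On this event, $\hat\ell_{\rm type}\le\ve(\bar B)\le\ve$. \hfill$\square$

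\subsection{Proof of Theorem \ref{thm:all}}

\noindent If $k<J_\eta(A)$, then some prior satisfies $\PR(J_\pi>k)>\eta$. This gives i). For ii), put $K_0:=J_\eta(A)$, which we may assume to be finite. We first remove the dependence on the prior and then apply Lemma \ref{ext}.

\textbf{Step 1: One family of densities for all databases.} Let $q$ be a family of probability densities $q_S(\cdot\mid x_{-S})$, indexed by nonempty $S\subseteq[m]$ and by $x_{-S}$. Define
\[
a^q_x:=\min\Big\{p_x,\ \min_{\text{chains}}e^{\kappa K_0W_T}\prod_{t=1}^Tq_{S_t}(\cdot\mid x_{-S_t})^{\kappa\omega_{t,T}}\Big\}.
\]
The exponents in each product sum to one. Weighted geometric means are concave, so $q\mapsto\int a_x^q$ is concave.

Given a prior $\pi$, let $q_S$ be the conditional density of $Z$ given $X_{-S}$, chosen arbitrarily where $\pi(x_{-S})=0$. Write $q_\emptyset:=p_x$. By Bayes' rule, the $t$-th ratio in the score $J_\pi$ equals $q_{S_{t-1}}/q_{S_t}$. By \eqref{parts}, the event $J_\pi(X,Z)\le K_0$ almost surely implies $a_X^q(Z)=p_X(Z)$. Thus every $\pi$ admits a family $q$ with
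\begin{equation}\label{average}
\sum_x\pi(x)\int a^q_x\ge1-\eta .
\end{equation}
Consider the set of vectors $v\in\R^{\U^m}$ for which some $q$ satisfies $v_x\le\int a_x^q$ for all $x$. This set is convex. If it were disjoint from the orthant $\{v:\min_xv_x>1-2\eta\}$, a separating hyperplane would give a prior that violates \eqref{average}. We can therefore fix one family $q$ such that $a_x:=a_x^q$ has mass at least $1-2\eta$ for every $x$.

\textbf{Step 2: The inequality along walks.} Keep the convention $q_\emptyset(\cdot\mid x)=p_x$, and put
\[
Q_{x,x'}:=Q_x:=\sum_{S\subseteq[m]}m^{-|S|}q_S(\cdot\mid x_{-S}),\qquad b_x:=p_x+\frac\eta2Q_x .
\]
Then $\int Q_x=(1+1/m)^m\le e$ and $\int b_x\le1+2\eta$. Condition \eqref{walk} is clear for $T=0$. Take a walk with $T\ge1$ whose chain has length $k$. By \eqref{untouched}, we have $Q_{x^t}\ge m^{-|S|}q_S(\cdot\mid x^0_{-S})$ for $S=S_{\min(t,k)}$. It follows that
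\[
\prod_{t=0}^TQ_{x^t}^{\,\omega_{t,T}}
\ \ge\ p_{x^0}^{1-r}\prod_{t=1}^k\big(m^{-t}q_{S_t}(\cdot\mid x^0_{-S_t})\big)^{\omega_{t,k}}
\ \ge\ e^{-(K_0+\log m)W_k}\,a_{x^0}.
\]
Moreover, $b_{x^T}\ge\eta Q_{x^T}/2$, and both $W_k$ and $r^T$ are at most $W_T$. Hence \eqref{walk} holds with $K=K_0+\log(2m/\eta)$.

\textbf{Step 3: Conclusion.} Apply Lemma \ref{ext} with $2\eta$ in place of $\eta$. We obtain an algorithm $B$ within distance $4\eta$ of $A$ such that
\[
\ve(B)\le K_0+\log\frac{2m}\eta+1+8\eta\le K_0+\log\frac m\eta+3 .
\]
Now \eqref{couple} gives ii). \hfill$\square$

\subsection{Proof of Theorem \ref{thm:cap}}

\noindent We first show that $C$ is continuous and evaluate it at zero. We then prove the upper and the lower bound.

\textbf{Step 1: Continuity for $\theta>0$.} The function $C$ is nondecreasing. It is finite because $N\le\log|\Z|+\theta$ and $W_T\ge r$. For fixed positions, $N$ is jointly concave in $(R,\theta)$, and $L_0-H(Z\mid X^0)$ is convex in $R$. Let $R_0$ be the law under which all $X^t$ equal a fixed $x$ and $Z\sim p_x$. It is feasible at $\theta=0$, and $N(R_0,0)=0$. Mixing with $R_0$ shows that $C(a\theta)\ge aC(\theta)$ for $0<a<1$. Together with monotonicity, this gives continuity on $(0,\infty)$.

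\textbf{Step 2: The value at zero.} Let $C_0$ denote the right side of \eqref{C0}. Take $X^0\sim\pi$ and $Z\sim A(X^0)$, and overwrite the entries of a chain one at a time by a fixed record. We always have $L_T\ge H(Z\mid X^T)$, so \eqref{parts} gives $C(0)\ge C_0$.

Conversely, let $R$ be feasible at $\theta$, and let $j_1,\dots,j_k$ now denote the chain of its walk. By \eqref{untouched},
\[
H(Z\mid X^t)\le H\big(Z\mid X^0_{-S_{\min(t,k)}}\big).
\]
Conditioning on $X^{t+1}$ as well can only lower the left side. Using $L_0\ge H(Z\mid X^0)$ and \eqref{parts}, we find
\[
N(R,\theta)\le\sum_{t=1}^kr^t\,I\big(X^0_{j_t};Z\mid X^0_{-S_t}\big)+\theta .
\]
Let $\pi$ be the law of $X^0$. The constraint on $R$ bounds the Kullback--Leibler divergence of the law of $(X^0,Z)$ from $\pi(x)p_x(z)$ by $\theta$. We apply Pinsker's inequality and the uniform continuity of entropy on a finite alphabet. As $\theta\downarrow0$, the right side is at most $W_k(C_0+o(1))+\theta$, uniformly in $R$. Since $r\le W_k\le W_T$, we conclude that $C(0)=C_0$ and that $C$ is continuous at zero.

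Now let $\pi$ and a chain attain $C_0$. For the prior $\pi^{\otimes s}$ and the Bayes attack on $A^{\otimes s}$, the score of this chain is a sum of $s$ bounded i.i.d.\ terms with mean $C_0$. For $n=1$, the penalty in \eqref{rec} does not depend on $s$. The law of large numbers proves iii).

\textbf{Step 3: No audit exceeds the capacity.} Fix $\theta'>\theta$. In this step, $x$, $x'$ and $z$ are sequences of length $s$, and $p_x$ is the density of $A^{\otimes s}(x)$. Let $\hat H$ denote conditional entropy under the joint type. Define
\begin{gather*}
Q_{x,x'}(z):=e^{-s\hat H(z|x,x')},\qquad Q_x(z):=e^{-s\hat H(z|x)},\\
a_x:=p_x\,\mathbf 1\{p_x\ge e^{-s\theta'}Q_x\},\qquad b_x:=\max\{p_x,\ e^{-s\theta'}Q_x\}.
\end{gather*}
By the counting bounds, $Q_{x,x'}$ and $Q_x$ have mass at most $M=(s+1)^{|\Z||\U|^{2m}}$. The mass conditions of Lemma \ref{ext} thus hold with $\eta=Me^{-s\theta'}$.

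Take a walk of length $T\ge1$ and an output $z$ with $a_{x^0}(z)>0$. Let $R$ be the joint type of $(z,x^0,\dots,x^T)$. Then $p_{x^t}(z)=e^{-sL_t}$, so $R$ is feasible at $\theta'$. After taking logarithms, \eqref{walk} reads $sN(R,\theta')\le KW_T$. This holds for $K=sC(\theta')$, and the case $T=0$ is clear.

The lemma yields an algorithm $B$ with $\ve(B)\le sC(\theta')+\mathcal O(\log s)$, and we have $n\eta\to0$. Choose $\theta'$ with $C(\theta')<C(\theta)+\gamma$. Then \eqref{couple} gives i).

\textbf{Step 4: The type bound attains the capacity.} With probability tending to one, the type probabilities $P_\tau$ of $A^{\otimes s}$ satisfy \eqref{intervals}. Work on this event. Let $B'$ be any symmetric algorithm with $\ve(B')<\infty$ whose type probabilities $P'_\tau$ also satisfy \eqref{intervals}. Then
\begin{equation}\label{sandwich}
\beta^2P_\tau-\frac\beta{n'}\le P'_\tau\le\frac{P_\tau}{\beta^2}+\frac1{\beta n'},
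\end{equation}
where $\beta=e^{-o(s)}$ and $n'=e^{s\theta+o(s)}$.

Fix $0<\theta'<\theta$ and a law $R$ that is feasible at $\theta'$. Choose sequences $(z,x^0,\dots,x^T)$ whose joint types converge to $R$ and are supported in the support of $R$. These databases form a walk. Let $f_t$ be minus the logarithm of the probability that $B'(x^t)=z$. By the counting bounds, the type $\tau$ of $(x^t,z)$ satisfies
\[
P_\tau=e^{-s(L_t-H(Z|X^t))+o(s)},\qquad P'_\tau=e^{sH(Z|X^t)-f_t+o(s)} .
\]
All error terms are uniform in $B'$. Since $L_0-H(Z\mid X^0)<\theta$, it follows from \eqref{sandwich} that
\[
f_0\le sL_0+o(s),\qquad f_T\ge s\min\{L_T,\ H(Z\mid X^T)+\theta\}-o(s).
\]
Next, restrict the sum that defines the Rényi divergence between $B'(x^t)$ and $B'(x^{t+1})$ to the outputs that have the same joint type with $(x^t,x^{t+1})$ as $z$. By symmetry, all these terms are equal. Hence
\[
(1-r)\,sH(Z\mid X^t,X^{t+1})+rf_{t+1}-f_t\le r\,\ve(B')+o(s).
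\]
Multiply by $r^t$ and sum over $t<T$. The terms in $f_t$ telescope to $r^Tf_T-f_0$, and we obtain $sN(R,\theta)\le W_T\,\ve(B')+o(s)$. Choose $\theta'$ close to $\theta$ and $R$ nearly optimal. Then Step 1 gives ii). \hfill$\square$

\subsection{Proof of Theorem \ref{thm:gauss}}

\noindent Steps 1 and 2 analyze the bound $\hat\ell_{\cos}$. Steps 3 and 4 construct the imitating algorithm.

\textbf{Step 1: Validity.} Let $B$ be the black box, with finite zero-out parameter $\ve$. For $j\le T+1$, let $Z^j$ be its output when $w_1,\dots,w_{j-1}$ are replaced by $0$. Rescale $Z^j$ to length $\sqrt{d-1}$ unless it is zero. Put $\Lambda_j(u):=\log\E\exp(u\langle Z^j,w_j\rangle)$.

A uniform unit vector $\xi$ in a space of dimension $d-1$ satisfies $\E e^{\langle v,\xi\rangle}\le e^{|v|^2/(2(d-1))}$, as one sees by comparing even moments with those of a Gaussian. Given $w_{j+1},\dots,w_{T+1}$, the vector $\xi_j$ is independent of $Z^{j+1}$. Hence \eqref{holder} gives
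\[
\Lambda_j(u)\le r\Big(\ve+\log\E e^{\kappa u\langle Z^{j+1},w_j\rangle}\Big)
\le r\Big(\ve+\frac{\kappa^2u^2(1-\phi_j^2)}2+\Lambda_{j+1}(\kappa\phi_ju)\Big).
\]
By downward induction, $\Lambda_j(u)\le(\lambda-1)\ve+v_ju^2/2$, where
\[
v_T=\kappa,\qquad v_j=\kappa(1-\phi_j^2)+\kappa\phi_j^2v_{j+1}.
\]
For $\phi_j=r$, this recursion has the fixed point $\kappa+1$. Therefore $v_\lambda\le\kappa+1$ and $v_1\le v:=\kappa^{\lambda-1}(\kappa+1)$. The Chernoff bound gives $\PR(Y>y)\le e^{(\lambda-1)\ve-y^2/(2v)}$ for $y\ge0$, which proves i).

\textbf{Step 2: Power.} Fix $j\le T$ and let $D_i:=\langle w_i,w_j\rangle$ for $i\le j$. For $i<j$, condition on $w_{i+1},\dots,w_{T+1}$. Then $D_i$ has mean $\phi_iD_{i+1}$ and variance at most $(1-\phi_i^2)/(d-1)$. By induction, $D_1$ has mean $\prod_{i<j}\phi_i$ and variance at most $1/(d-1)$. Summing over $j$ and adding the noise gives
\[
\langle Z,w_1\rangle=\lambda+(\lambda-1)(1-r^{T-\lambda})+\mathcal O_P\big(T/\sqrt d+\sigma\big)=(2\lambda-1)(1+o_P(1)).
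\]
Since $|\sum_{j\le T}w_j|\le T=o(\sigma\sqrt d)$ and $d\to\infty$, we also have $|Z|=\sigma\sqrt d\,(1+o_P(1))$. Thus $Y=(1+o_P(1))(2\lambda-1)/\sigma$. Now $(2\lambda-1)^2/((\lambda-1)v)=\lambda c_\lambda$, and $1/(\lambda-1)=o(\lambda/\sigma^2)$. This proves iii).

\textbf{Step 3: The envelope.} Rescale so that the noise is standard and the records have norm at most $\mu:=1/\sigma$. Put $\tau:=\sqrt{2\log(4m)}$ and $\nu:=\sqrt{2\log(2/\eta)}$. For a database $x$, let
\[
\mathcal P_x:=\{v\in\R^d:\ |\langle v,x_j\rangle|\le\tau\mu\text{ for all }j\}.
\]
By a union bound, this set has standard Gaussian measure at least $1/2$. Let $\rho_x(y)$ be the distance from $y$ to $\mathcal P_x$, and define
\[
F_x(y):=\max_{v\in\mathcal P_x}\Big(\langle v,y\rangle-\frac{|v|^2}2\Big)=\frac{|y|^2-\rho_x(y)^2}2,\qquad
\tilde F_x(y):=F_x(y)+\frac{\min(\rho_x(y),\nu)^2}2\le\frac{|y|^2}2 .
\]
These functions are jointly continuous in $(x,y)$, because every $\mathcal P_x$ contains the ball of radius $\tau$. With $y=z-\sum_jx_j$, set
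\[
Q_{x,x'}(z):=Q_x(z):=\frac{e^{-F_x(y)}}{(2\pi)^{d/2}},\qquad
b_x(z):=\frac{e^{-\tilde F_x(y)}}{(2\pi)^{d/2}},\qquad
a_x(z):=p_x(z)\,\mathbf 1\{\rho_x(y)<\nu\}.
\]
We use Ball's functional Santaló inequality (see \cite{AKM}). It states that an even convex function $\varphi:\R^d\to(-\infty,\infty]$ with $0<\int e^{-\varphi}<\infty$ and its Legendre transform $\varphi^*$ satisfy
\[
\int e^{-\varphi}\int e^{-\varphi^*}\le(2\pi)^d .
\]
Take $\varphi(v)=|v|^2/2$ on $\mathcal P_x$ and $\varphi=\infty$ elsewhere. Then $\varphi^*=F_x$, so $\int Q_x\le2$. Where $\rho_x<\nu$, we have $a_x=b_x=p_x$. Elsewhere, $p_x\le b_x=\eta Q_x/2$. The mass conditions of Lemma \ref{ext} therefore hold with $M=2$.

\textbf{Step 4: The inequality along walks.} The case $T=0$ is clear. Fix a walk of length $T\ge1$ and an output $z$ with $a_{x^0}(z)>0$, and put $z_t:=z-\sum_jx_j^t$. Condition \eqref{walk} says that
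\[
\Delta:=\sum_{t<T}\omega_{t,T}F_{x^t}(z_t)+r^T\tilde F_{x^T}(z_T)-\frac{|z_0|^2}2\le KW_T .
\]
Let $h_t$ be the record overwritten in step $t$ if its position is used for the first time, and let $h_t:=0$ otherwise. Put $y_t:=z_0+h_1+\dots+h_t$. Then $y_t-z_t$ is a sum of at most $t$ records of $x^t$. Shifting the argument by one record of $x$ changes $F_x$ by at most $\tau\mu$ and $\tilde F_x$ by at most $(\tau+\nu)\mu$. Replacing each $z_t$ by $y_t$ therefore changes $\Delta$ by at most $(\tau+\nu)\mu W_T$.

Let $\rho_t$ be the distance from $y_t$ to the set
\[
\mathcal P_t:=\{v:\ |\langle v,h_i\rangle|\le\tau\mu\text{ for all }i>t\}.
\]
Every nonzero $h_i$ with $i>t$ is a record of $x^t$. Hence $\mathcal P_{x^t}\subseteq\mathcal P_t$, which gives $F_{x^t}(y_t)\le(|y_t|^2-\rho_t^2)/2$ and $\rho_0<\nu$. The sets $\mathcal P_t$ increase with $t$, so $\rho_t\le\nu+t\mu$. Projecting $y_t$ onto $\mathcal P_t$ shows that
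\[
\frac{|y_{t+1}|^2-|y_t|^2}2=\langle y_t,h_{t+1}\rangle+\frac{|h_{t+1}|^2}2\le\tau\mu+\rho_t\mu+\frac{\mu^2}2 .
\]
Now use \eqref{parts} and $r^t(1-r)=r^{t+1}/(\lambda-1)$. With $\psi(u):=2u+1-u^2/(\lambda-1)$, we obtain
\[
\Delta\le(2\tau+\nu)\mu W_T+\frac{\mu^2}2\sum_{t<T}r^{t+1}\psi(\rho_t/\mu).
\]
The function $\psi$ attains its maximum $\lambda$ at $u=\lambda-1$. On $[0,\infty)$, the function $\bar\psi(u):=\psi(\min(u,\lambda-1))$ is nondecreasing, $2$-Lipschitz and at least $\psi$. Thus $\psi(\rho_t/\mu)\le\bar\psi(t)+2\nu/\mu$.

For $t<\lambda$, we have $r^{t+1}\bar\psi(t)=r^{t+1}(t+1)^2-r^tt^2$. Telescoping these terms and summing the geometric tail gives
\[
\sum_{t\ge0}r^{t+1}\bar\psi(t)=r^\lambda\lambda^2+r^\lambda\lambda(\lambda-1)=(\lambda-1)\lambda c_\lambda .
\]
The weights $r^{t+1}$ sum to $\lambda-1$. Since $\bar\psi$ is nondecreasing, its weighted average over $t<T$ is at most its weighted average over all $t$, which equals $\lambda c_\lambda$. Hence \eqref{walk} holds with
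\[
K=c_\lambda\frac{\lambda\mu^2}2+2\mu(\tau+\nu).
\]
Lemma \ref{ext} and \eqref{couple} now give ii). \hfill$\square$

\end{document}
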